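# ON THE NEED TO REGULARIZE THE CONDITIONAL-GRADIENT METHOD IN PROBLEMS WITH A UNIQUE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the conditional-gradient (Frank–Wolfe) method on the set $|u^i(t)|\le1$ in $L_2$ can converge weakly but not strongly to the unique minimizer of a smooth convex functional. With exact line search and a suitable starting point, this happens in a linear-quadratic control problem with constant coefficients and a large finite number of controls. For each of three standard step rules we construct a quadratic functional for which cutting the set by a ball ensures strong convergence from every starting point exactly when the radius does not exceed the norm of the solution. In a nonquadratic problem with one control, the failure persists for all starting points near zero and all nonsummable steps bounded by $3/4$.

**1°. Statement of the question. Idea of the constructions.** Let $U$ be the set of $u\in L_2^r[0,T]$ with $|u^i(t)|\le1$, $i=1,\dots,r$. Let $J$ be a convex functional on $U$ whose gradient $J'$ has Lipschitz constant $L$. Put $U_\alpha=\{u\in U:\|u\|\le\alpha\}$, and let $\alpha^*$ be the least norm of a minimizer of $J$ on $U$. A *run* of the conditional-gradient method on $U_\alpha$ is a sequence with $u_0\in U_\alpha$ and

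$$u_{n+1}=u_n+\gamma_n(w_n-u_n),\qquad w_n\in\operatorname*{Argmin}_{w\in U_\alpha}\,(J'(u_n),w).\tag{1}$$

We consider the usual step rules $^{(1,2)}$.

I. Exact line search: $\gamma_n\in[0,1]$ minimizes $J(u_{n+1})$.

II. Prescribed steps: $0<\gamma_0\le1$, $0<\gamma_n<1$ for $n\ge1$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. An example is $\gamma_n=2/(n+2)$.

III. The short step: $\gamma_n=\min\{1,\ (J'(u_n),u_n-w_n)/(L\|u_n-w_n\|^2)\}$.

Each rule produces a minimizing sequence, which converges weakly if the minimizer is unique.

Budak, Vignoli and Gaponenko $^{(3)}$ showed that for $\alpha\le\alpha^*$ every sequence minimizing $J$ on $U_\alpha$ converges strongly (their Lemmas 1 and 3). Their regularization algorithm keeps an approximate solution only after certifying that its radius is below $\alpha^*$. For control problems they propose to compute these solutions by (1). However, a run of (1) is a special minimizing sequence: it averages the controls $w_n$, and averaging tends to turn weak convergence into strong convergence. *Is the restriction $\alpha\le\alpha^*$ still needed when the method is (1) and the solution is unique?*

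Strong convergence of (1) is known under growth conditions on the linearized functional at the solution $^{(4,5)}$. On the set $U$ these conditions force the optimal control to be bang-bang. Without them, Theorem 4.5 of $^{(5)}$ gives weak convergence. The closest negative result is due to Bolte, Combettes and Pauwels $^{(6)}$, whose divergent runs take place in the plane, for nonquadratic functions with many minimizers. Convergence that is only weak is known for the proximal point method $^{(7)}$, alternating projections $^{(8)}$ and FISTA $^{(9)}$. We know of no earlier example for (1) with a unique minimizer.

We show that the restriction is needed. In the main example (§3) the controls form two groups. While one group is brought exactly to zero, the other is set oscillating at a higher frequency and grows to the size at which the first began. The groups then exchange roles. In §4 we show that the threshold $\alpha^*$ is exact for each of the rules I–III. The example of §5 requires no tuning of the starting point or the steps. In §§4 and 5 we borrow from $^{(6)}$ the idea of steering a run by a coordinate that decays like $\prod(1-\gamma_n)$.

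**2°. Definitions and auxiliary lemmas.** Signs of vectors are taken coordinatewise, with $\operatorname{sign}0=0$. We call a run *unambiguous* if each of its linear problems has exactly one solution. The first lemma concerns the simplest case of the formula for $w_n$ in $^{(3)}$.

**Lemma 1.** *If $\|\operatorname{sign}\psi\|=\min\{\alpha,\sqrt{rT}\}$, then $-\operatorname{sign}\psi$ is the only minimizer of $(\psi,w)$ on $U_\alpha$.*

*Proof.* This element lies in $U_\alpha$ and minimizes $(\psi,w)$ on all of $U$. Any minimizer agrees with it wherever $\psi^i(t)\ne0$, and the bound on the norm makes it zero elsewhere. ∎

We next construct a closed polygon in a finite-dimensional space. Put $N=19$ and

$$c_0=2,\qquad c_1=\dots=c_{18}=1,\qquad c_{N+n}=2c_n\quad(0\le n<N),$$

$$C_n=20+\sum_{i<n}c_i,\qquad \gamma_n=c_n/C_{n+1}.$$

Then $\sum c_i=60$, $C_{N+n}=2C_n$ and $\gamma_{N+n}=\gamma_n$. Let $\Omega$ be the set of sign sequences $\omega=(\omega_0,\dots,\omega_{2N-1})$ with $\sum c_i\omega_i=0$. Define $e_n,z_n\in\mathbb R^\Omega$ by

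$$e_n(\omega)=\omega_n,\qquad z_n=\frac1{C_n}\sum_{i<n}c_ie_i=-\frac1{C_n}\sum_{i\ge n}c_ie_i.\tag{2}$$

Thus

$$z_0=z_{2N}=0,\qquad z_{n+1}=(1-\gamma_n)z_n+\gamma_ne_n.\tag{3}$$

**Lemma 2.** *Let $\sum c_i\xi_i=0$, $\xi_n=1$, and $|\xi_i|\le1/2$ for $i\ne n$. Then there is $\varphi\in\mathbb R^\Omega$ with $\operatorname{sign}\varphi=-e_n$ and $\varphi\cdot e_i=-\xi_i$ for all $i$.*

*Proof.* Put $\Omega_n=\{\omega\in\Omega:\omega_n=1\}$. We first show that every $\zeta$ close to $\xi$ with $\zeta_n=1$ and $\sum c_i\zeta_i=0$ lies in the convex hull of $\Omega_n$. We use the fact that a vertex of a hyperplane section of a cube has at most one coordinate different from $\pm1$.

Let $I=\{1,\dots,18\}\setminus\{n\}$, and let $I'$ consist of the remaining indices other than $n$. Write $(\zeta_i)_{i\in I'}$ as an average of vertices of the section of $[-1,1]^{I'}$ on which the sum with weights $c_i$ is constant. Round the exceptional coordinate at random, preserving its mean. This gives random signs $\omega_i$, $i\in I'$, with means $\zeta_i$. The quantity $\Delta=\sum_{I'}c_i(\zeta_i-\omega_i)$ has mean zero, and $|\Delta|\le8$ because $c_i\le4$.

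Given these signs, the point $(\zeta_i+\Delta/|I|)_{i\in I}$ lies in $[-1,1]^I$, since $1/2+8/17<1$. Its coordinate sum is $-c_n-\sum_{I'}c_i\omega_i$, an integer of the same parity as $|I|$. All vertices of the section with this sum are therefore sign vectors, and the point is an average of them. Together the two choices give a random element of $\Omega_n$ with mean $\zeta$.

Hence $\xi$ is a relatively interior point of the convex hull of $\Omega_n$. It is therefore the mean of a probability distribution charging every point of $\Omega_n$. Symmetrize this distribution under $\omega\mapsto-\omega$, call the result $\pi$, and put $\varphi(\omega)=-\pi(\omega)\omega_n$. ∎

For a symmetric matrix $B$ on $\mathbb R^\Omega$ put $D_n(B)=Bz_{n+1}\cdot(z_{n+1}-z_n)$.

**Lemma 3.** *The vectors $z_1,\dots,z_{2N-1}$ are linearly independent. There are a vector $p$ and a positive definite matrix $B_0$ such that*

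$$\operatorname{sign}p=-e_0,\qquad p\cdot z_n=0\quad(N\le n\le2N),$$

$$\operatorname{sign}B_0z_n=-e_n\quad(0<n<2N),\qquad D_n(B_0)=0\quad(N-1\le n<2N).$$

*Proof.* Apply Lemma 2 with $\xi_0=1$, $\xi_1=\dots=\xi_{18}=-1/9$ and the other $\xi_i$ zero. By (2), the resulting vector can be taken as $p$.

For $0<n<2N$ put $\theta_n=c_n/C_n$, $\nu=\min\{n,N-1\}$ and

$$\xi_i=\begin{cases}-\theta_nC_\nu/(C_\nu-20),&i<\nu,\\ -\theta_n,&\nu\le i<n,\\ 1,&i=n,\\ 0,&i>n.\end{cases}$$

Then $\sum c_i\xi_i=0$. For $i<n$ we have $|\xi_i|=1/(n+1)$ if $n<N$, and $|\xi_i|\le39/190$ otherwise. Lemma 2 gives a vector $\varphi_n$. By (2), and by (3) applied backwards from $i=n$,

$$\varphi_n\cdot z_i=0\quad(i>n),\qquad \varphi_n\cdot z_i=\theta_n\quad(\nu\le i\le n).\tag{4}$$

The matrix $(\varphi_n\cdot z_i)$ is thus triangular and invertible, which proves independence.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the $z_i$. For $\kappa>0$ the matrix

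$$B_0=\Pi+\sum_{i=1}^{2N-1}\kappa^i\varphi_i\varphi_i^{\top}$$

is positive definite. By (4), $B_0z_n=\kappa^n(\theta_n\varphi_n+O(\kappa))$, which has the required signs for small $\kappa$. Finally,

$$D_n(B_0)=\sum_{i>n}\kappa^i(\varphi_i\cdot z_{n+1})\,\varphi_i\cdot(z_{n+1}-z_n),$$

and for $n\ge N-1$ every term vanishes by (4). ∎

The last lemma provides the increase in frequency. We extend functions on $[0,1]$ *antiperiodically*, by $u(\tau+1)=-u(\tau)$. Let $Ku$ be the unique antiperiodic $C^1$ solution of $-\psi''=u$. Put $s(\tau)=\operatorname{sign}\sin\pi\tau$ and $k=Ks$. Then $k(\tau)=\tau(1-\tau)/2$ on $[0,1]$, so $\operatorname{sign}k=s$. For odd $\lambda$ we have $K[s(\lambda\,\cdot)]=\lambda^{-2}k(\lambda\,\cdot)$.

For odd $M\ge13$ put $P=(M^2-1)/2$. Let $\mathbf s(\tau),\mathbf k(\tau)\in\mathbb R^{2P}$ have the coordinates $s_j(\tau)=s(\tau+j/P)$ and $k_j(\tau)=k(\tau+j/P)$, with $j$ taken modulo $2P$.

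**Lemma 4.** *There is a matrix $Y$ such that, for all $\tau$ and $l$,*

$$\operatorname{sign}Y\mathbf k(\tau)=\mathbf s(M\tau),\qquad |(Y^{\top}\mathbf k(M\tau))_l|\le\mathrm{const}\cdot|k_l(\tau)|.$$

*Proof.* Let $\Lambda$ be the antiperiodic function equal to $\tau$ on $[-1/2,1/2]$. Interpolate $\Lambda(M\tau)$ linearly between the nodes $(j+1/2)/P$. Let $h(\tau)$ be the mean of the interpolant over the interval of length $1/P$ centered at $\tau$. This is Schoenberg's quadratic spline approximation.

The value $h(\tau)$ is an average of values of $\Lambda(M\,\cdot)$ at nodes within $3/(2P)$ of $\tau$. If no zero of $\Lambda(M\,\cdot)$ is that close to $\tau$, these values have the same sign. If a zero is that close, then $\Lambda(M\,\cdot)$ is affine throughout this range, because $3/P\le1/(2M)$, and so $h(\tau)=\Lambda(M\tau)$. In both cases $\operatorname{sign}h(\tau)=s(M\tau)$.

The function $h$ is $C^1$, odd and antiperiodic. Its second derivative is a step function with jumps in $P^{-1}\mathbb Z$, hence a combination of the $s_j$. Therefore $h=\sum a_jk_j$, and by oddness we may take $a_{-j}=a_j$.

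Put $Y_{jl}=a_{l-Mj}$. Then $(Y\mathbf k(\tau))_j=h(\tau+Mj/P)$. Since $M^2\equiv1\pmod{2P}$, this has the sign $s_j(M\tau)$. The same congruence gives

$$(Y^{\top}\mathbf k(M\tau))_l=\tilde h(\tau+l/P),\qquad \tilde h(\tau)=\sum_ia_i\,k\big(M(\tau-i/P)\big).$$

The function $\tilde h$ is Lipschitz, odd and antiperiodic, so it vanishes at the integers. It remains to note that $|k(\tau)|\ge\frac14\operatorname{dist}(\tau,\mathbb Z)$. ∎

**3°. A linear-quadratic problem with constant coefficients.** For a positive definite $r\times r$ matrix $Q$ consider, on $U\subset L_2^r[0,1]$, the functional

$$J(u)=\frac12\int_0^1Q\Big(x(t)-\frac{x(1)}2\Big)\cdot\Big(x(t)-\frac{x(1)}2\Big)dt,\qquad \dot x=u,\quad x(0)=0.\tag{5}$$

It is strictly convex, and its only minimizer is $u^*=0$. It belongs to the class of control problems in $^{(3)}$: after adjoining $\dot y=x$, $y(0)=0$, it equals $\frac12\int_0^1Qx\cdot x\,dt$ plus a quadratic form in $(x(1),y(1))$.

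The function $x-x(1)/2$ is the antiperiodic primitive of $u$, and taking this primitive is a skew-adjoint operation. Hence $J'(u)=QKu$.

**Theorem 1.** *There exist $r$, a positive definite $Q$ and $u_0\in U$ for which the run on $U$ for (5) with exact line search is unambiguous and satisfies*

$$J(u_{n+19})=M^{-2}J(u_n),\qquad \|u_{n+19}\|=\|u_n\|>0\qquad(n\ge0),$$

*with an integer $M>1$. Thus the values converge geometrically and $u_n\to u^*$ weakly, but no subsequence converges strongly.*

*Proof.* Let $\chi_1,\dots,\chi_{2N-1}$ be biorthogonal to $z_1,\dots,z_{2N-1}$, and put $q=\chi_N$. Take for $\mathbb R^r$ the sum of two copies of $\mathbb R^\Omega\otimes\mathbb R^{2P}$, and put

$$Q=\begin{pmatrix}B\otimes\mathrm{Id}&\eta G\\ \eta G&B\otimes\mathrm{Id}\end{pmatrix},\qquad G=pq^{\top}\otimes Y+qp^{\top}\otimes Y^{\top},$$

$$B=B_0+\sum_{i=N-1}^{2N-2}\beta_i\,(\chi_i\chi_{i+1}^{\top}+\chi_{i+1}\chi_i^{\top}).$$

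The numbers $M$, $\eta>0$ and $\beta_i$ are chosen below. The matrix $Q$ is symmetric and commutes with the operator $E$ that exchanges the two copies.

For $m\ge0$ and $0\le n\le N$ define

$$u_{mN+n}(t)=E^m\big(z_{N+n}\otimes\mathbf s(\tau),\ z_n\otimes\mathbf s(M\tau)\big),\qquad\tau=M^mt.\tag{6}$$

The two definitions of $u_{(m+1)N}$ agree because $z_0=z_{2N}=0$. For $n<N$ define $w_{mN+n}$ by the same formula with $e$ in place of $z$. By (3) and $\gamma_{N+n}=\gamma_n$, these sequences satisfy the recursion in (1), with the steps $\gamma_0,\dots,\gamma_{N-1}$ repeated periodically. We must check that the method selects these directions and these steps.

*The directions.* Fix a compact neighborhood $\mathcal B$ of $B_0$ in which every symmetric matrix $B$ is positive definite and satisfies $\operatorname{sign}Bz_n=-e_n$ for $0<n<2N$.

Let $0\le n<N$. Then $q\cdot z_n=0$ and $p\cdot z_{N+n}=0$, so the two blocks of $M^{2m}E^mJ'(u_{mN+n})$ are

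$$Bz_{N+n}\otimes\mathbf k(\tau)+\eta M^{-2}(p\cdot z_n)\,q\otimes Y^{\top}\mathbf k(M\tau),$$

$$M^{-2}Bz_n\otimes\mathbf k(M\tau)+\eta\,(q\cdot z_{N+n})\,p\otimes Y\mathbf k(\tau).$$

Suppose that $B\in\mathcal B$ and that $\eta$ is below a threshold depending only on $M$ and $\mathcal B$. Then $Q$ is positive definite. By the inequality in Lemma 4, the first block has the sign $-e_{N+n}\otimes\mathbf s(\tau)$. In the second block only the first term is present when $n>0$, and only the second when $n=0$. In either case its sign is $-e_n\otimes\mathbf s(M\tau)$. By Lemma 1, $w_{mN+n}$ is the unique solution of the linear problem.

*The steps.* A product of two antiperiodic functions has period 1. Hence, for $j=mN+n$ with $0\le n<N$,

$$(J'(u_{j+1}),u_{j+1}-u_j)=\frac P6M^{-2m}\big[D_{N+n}(B)+M^{-2}D_n(B)+\eta\mu_n\big].\tag{7}$$

Here $P/6=\int_0^1\mathbf k\cdot\mathbf s\,d\tau$. The numbers $\mu_n$ come from $G$; they depend on $M$ but not on $m$, $B$ or $\eta$. By Lemma 3 and biorthogonality,

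$$D_i(B)=D_i(B_0)\quad(i\le N-2),\qquad D_i(B)=-\beta_i\quad(N-1\le i\le2N-2),\qquad D_{2N-1}(B)=0.$$

All the expressions (7) therefore vanish if we put

$$\beta_{N+n}=M^{-2}D_n(B_0)+\eta\mu_n\quad(0\le n\le N-2),\qquad \beta_{N-1}=\eta M^2\mu_{N-1}.$$

Choose first $M$ large and then $\eta$ small. Then $B\in\mathcal B$, and $\eta$ is below the threshold above. Since $J$ is strictly convex, the vanishing of (7) makes $u_{j+1}$ its only minimizer on $[u_j,w_j]$.

Thus (6) is the run with exact line search. It shows that $J(u_{j+N})=M^{-2}J(u_j)$ and $\|u_{mN+n}\|^2=2P(|z_{N+n}|^2+|z_n|^2)>0$. ∎

**4°. On the exactness of the threshold $\alpha^*$.** We now admit quadratic functionals that need not come from a differential equation. Let $r=T=1$ and $0<a<1$. Put $A=[0,a^2]$, $S=(a^2,1]$, $\sigma=1-a^2$ and $u^\circ=-\mathbf 1_A$.

Let $\rho_0,\rho_1,\dots$ be the Rademacher functions of $S$ (independent signs of mean zero), extended by zero to $A$. Let $\mathcal L$ be the closed span of $\mathbf 1_A$ and the $\rho_k$. Put

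$$y(u)=\frac1{2a^2}\int_A(u+1)\,dt,\qquad v_k(u)=\frac1\sigma\int_Su\rho_k\,dt.$$

We use functionals of the form

$$F(u)=y(u)+\frac12\sum_k\kappa_k\ell_k(u)^2+\frac12\operatorname{dist}(u,\mathcal L)^2,\tag{8}$$

where $\kappa_k>0$ and the $\ell_k$ are affine functionals vanishing at $u^\circ$. Then $F\ge0$ on $U$, $F(u^\circ)=0$ and $F'(u^\circ)=\mathbf 1_A/(2a^2)$. The runs constructed for $F$ stay in $\mathcal L$, where the last term and its gradient vanish.

**Lemma 5.** *For each of the rules I–III (in rule II, for any given steps) there is a continuous functional (8) whose only minimizer on $U$ is $u^\circ$, and a run on $U$ such that $F'(u_n)\ne0$ almost everywhere for all $n$ and $\limsup\|u_n-u^\circ\|>0$.*

*Proof. Rule I.* For $k\ge1$ we use Riesz products:

$$\ell_k(u)=\frac1\sigma\int_Su\phi_k\,dt,\qquad \phi_k=-\rho_k\prod_{j<k}\Big(1-\frac{\rho_j\rho_k}2\Big),\qquad\kappa_k=9^{-k^2}.$$

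By independence, $\ell_k(\rho_j)$ equals $1/2$ for $j<k$, $-1$ for $j=k$, and $0$ for $j>k$.

If $u\in U$ and $F(u)=0$, then $u=u^\circ+\sum v_j\rho_j$ with $v_k=\frac12\sum_{j<k}v_j$ for $k\ge1$. Hence $v_k=\frac12(3/2)^{k-1}v_0$, and square summability gives $u=u^\circ$.

Put $u_0=u^\circ+\rho_0$, $w_n=u^\circ+\rho_{n+1}$ and $\gamma_n=1/3$. Then $\ell_k(u_n)$ equals $1/2$ for $k>n$ and $0$ for $k\le n$. So $F'(u_n)$ is positive on $A$, and on $S$ it is a positive multiple of $\sum_{k>n}\kappa_k\phi_k$. Since $2^{-k}\le|\phi_k|\le(3/2)^k$, the first term of this sum dominates the rest. Thus $\operatorname{sign}F'(u_n)=-w_n$.

On the segment $[u_n,w_n]$ only $\ell_{n+1}$ varies in (8), and it goes from $1/2$ to $-1$. The exact step is therefore $1/3$. Finally, $v_n(u_n)=1/3$ for $n\ge1$, so $\|u_n-u^\circ\|\ge\sqrt\sigma/3$.

*The common part for rules II and III.* For $k\ge0$ take $\ell_k=b_ky-v_k$ with $b_k\ge1$. The sums $\tau_k=\sum_{j\ge k}\kappa_jb_j^2$ will be finite, so $F$ is continuous. Its only zero on $U$ is $u^\circ$.

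The run consists of stages $n_k\le n<n_{k+1}$, during which $w_n=u^\circ+\rho_k$. At time $n_0$ we have $y>0$ and $v_j=0$ for $j\ge1$. Write $y_n=y(u_n)$. A step of stage $k$ multiplies $y$ by $1-\gamma_n$ and leaves $v_j/y$ unchanged for $j\ne k$. It increases $v_k/y$ by

$$\gamma_n/y_{n+1}=1/y_{n+1}-1/y_n.$$

We shall arrange that $b_k$ is the value of $v_k/y$ at time $n_{k+1}$. Then during stage $k$ we have $\ell_j=0$ for $j<k$, $\ell_k>0$, and $\ell_j=b_jy$ for $j>k$. The gradient is positive on $A$ and equals $-\sigma^{-1}\sum\kappa_j\ell_j\rho_j$ on $S$. Its sign is therefore $-w_n$, provided that

$$\kappa_k\ell_k(u_n)>\tau_{k+1}y_n\qquad(n_k\le n<n_{k+1}).\tag{9}$$

*Rule II.* Let $n_0=0$ if $\gamma_0<1$, and $n_0=1$ otherwise. Put $u_{n_0}=\mathbf 1_A-\rho_0$. Let $n_{k+1}$ be the first index after $n_k$ with $y_{n_{k+1}}\le y_{n_k}/4$. This determines the $b_k$, and $b_k\ge2$. Take $\kappa_0=1$ and let the other $\kappa_k$ decrease fast enough for (9) to hold. For $k\ge1$ we have $v_k(u_{n_{k+1}})\ge3/4$.

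If $\gamma_0=1$, start from $u_0=u^\circ+\rho_0$. There $F'$ equals $(1-b_0)/(2a^2)<0$ on $A$ and $\rho_0/\sigma$ on $S$. The first step then leads to $\mathbf 1_A-\rho_0$, as required.

*Rule III.* Put $\varepsilon=\sigma/128$, $n_0=0$ and $u_0=u^\circ+2\varepsilon\mathbf 1_A$. Fix $0<\tau_0\le1/3$ with $\tau_0\,(1/(4a^2)+1/\sigma)\le1$. The Hessian of $F$ then has norm at most 1 on $\mathcal L$ and is the identity on $\mathcal L^\perp$, so $L=1$.

Suppose that $\tau_k$ and $\bar y=y_{n_k}\le\varepsilon$ are known. Put $\tau_{k+1}=\bar y^2\tau_k/10$. For a trial value $b\in[\varepsilon/\bar y,\,1/\bar y]$ put $\kappa=(\tau_k-\tau_{k+1})/b^2$. Make $\lceil4\varepsilon/\bar y\rceil$ steps towards $w=u^\circ+\rho_k$ with

$$\gamma=\frac{y+\kappa\ell(\ell+1)+\tau_{k+1}y^2}{\max\{\|u-w\|^2,\ \sigma/4\}},\qquad \ell=\max\{by-v_k,0\}.\tag{10}$$

Since $\ell\le by\le1$ and $b\ge1$, the numerator lies between $y$ and $2y$. Hence $y/4\le\gamma\le8y/\sigma\le1/16$, and each step increases $v_k/y$ by an amount between $1/4$ and $16/\sigma$.

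The final value of $v_k/y$ is therefore a continuous function of $b$ that maps $[\varepsilon/\bar y,1/\bar y]$ into itself. Let $b_k$ be a fixed point and $\kappa_k$ the corresponding $\kappa$. Take these steps as stage $k$.

During this stage $v_k=1-y/\bar y$ and $v_k/y\le b_k\le1/\bar y$. Thus $y\ge\bar y/2$, $v_k\le1/2$ and $\|u-w\|^2\ge\sigma/4$. Both maxima in (10) are attained by their first arguments, and the numerator equals $(F'(u),u-w)$. So (10) is rule III.

Inequality (9) follows from $\ell_k\ge y/4$ and $\kappa_k\ge0.9\,\tau_k\bar y^2$. At the end of the stage $v_k=b_ky\ge\varepsilon/2$. ∎

To treat all radii with one functional, let $u^{(j)}$ be the restriction of $u$ to $(2^{-j},2^{1-j}]$, rescaled to the unit interval. With $F$ from Lemma 5 put

$$J(u)=\sum_{j\ge1}2^{-j}F(u^{(j)}).\tag{11}$$

**Theorem 2.** *Fix $a\in(0,1)$ and one of the rules I–III (in rule II, fix the steps). The corresponding convex quadratic functional (11) has a unique minimizer $u^*$ on $U$, and $\alpha^*=a$. All runs on $U_\alpha$ with this rule converge strongly if and only if $\alpha\le\alpha^*$. For every $\alpha>\alpha^*$ there is an unambiguous run that converges to $u^*$ weakly but not strongly.*

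*Proof.* We have $\|u\|^2=\sum2^{-j}\|u^{(j)}\|^2$ and $J'(u)^{(j)}=F'(u^{(j)})$. So $J'$ has the same Lipschitz constant as $F'$. The only minimizer is given by $u^{*(j)}=u^\circ$ for all $j$, and it has norm $a$. For $\alpha\le a$ strong convergence follows from the result of $^{(3)}$ stated in §1.

Let $\alpha>a$; we may assume $\alpha\le1$. Choose a set $Z$ of indices with

$$\sum_{j\in Z}2^{-j}=(\alpha^2-a^2)/\sigma.$$

Place the run of Lemma 5 on the intervals with $j\in Z$, and $u^\circ$ on the others. The gradient is then nonzero on a set of measure exactly $\alpha^2$, and the iterates vanish outside this set. In particular they lie in $U_\alpha$.

By Lemma 1 the linear problem has a unique solution. It equals $w_n$ on the intervals with $j\in Z$ and $u^\circ$ on the others. Each rule then gives the same step as for $F$. We obtain an unambiguous run on $U_\alpha$ whose distance from $u^*$ does not tend to zero. ∎

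**5°. On the persistence of the effect.** The preceding runs depend on exact cancellations. With a nonquadratic integrand none are needed.

Let $r=1$ and $T=2$, and let $\delta>0$ be small. Take $C^\infty$ functions $\beta_0,\beta_1$ as follows. The function $\beta_0$ is positive on $[0,1)$, vanishes on $[1,2]$, and has integral $\delta/2$. The function $\beta_1$ vanishes on $[0,1]$ and is positive, increasing and at most 1 on $(1,2]$. Consider

$$\dot y=\beta_0(t)(u+1),\qquad\dot x=\beta_1(t)u,\qquad x(0)=y(0)=0,\qquad J(u)=\int_0^2g(x,y,t)\,dt,\tag{12}$$

where

$$g=y+y^2+e^{-3/y}x^2+e^{-2/y}\lambda x\cos\lambda(2-t)+\Theta(x),\qquad\lambda=\ln\frac1y,$$

$$\Theta(x)=\int_0^{|x|}\exp(-3e^{\Gamma/\xi})\,d\xi,\qquad\Gamma=12+\ln\frac4\delta.$$

The two terms of $g$ with exponentials in $y$ are set to zero for $y\le0$. Then $g$ is $C^\infty$.

**Theorem 3.** *For sufficiently small $\delta$, the functional (12) is convex on $U$ and has the unique minimizer $u^*=-\mathbf 1_{[0,1]}$. Let $u_0\in U$ be any control with $y(1)\ge\delta/4$; this includes all controls near zero. Then every run on $U$ from $u_0$ with $0\le\gamma_n\le3/4$ and $\sum\gamma_n=\infty$ converges to $u^*$ weakly but not strongly.*

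*Proof.* For $u\in U$ the state stays in the rectangle $|x|\le1$, $0\le y\le\delta$. If $\delta$ is small, then at points of this rectangle with $y>0$ we have $\lambda\ge4$ and

$$g_y\ge\tfrac12,\qquad g_{yy}\ge1,\qquad g_{xx}\ge2e^{-3/y},\qquad |g_{xy}|\le y^{-3}e^{-2/y}\le e^{-3/(2y)}.$$

Hence $g$ is convex in $(x,y)$ on the rectangle, and $g\ge y/2+\Theta(x)$. This proves the first assertion.

Let $x_n(t)$ and $y_n=y(1)$ correspond to $u_n$. Put $\lambda_n=\ln(1/y_n)$ and $X_n=\max_t|x_n(t)|$. On $[0,1)$ the gradient is $\beta_0(t)\int_t^2g_y>0$. So $w_n=-1$ there, $y_{n+1}=(1-\gamma_n)y_n$, and

$$\lambda_n\le\lambda_{n+1}\le\lambda_n+2\gamma_n\le\lambda_n(1+\gamma_n/2).$$

We prove by induction that $X_n\le\Gamma/\lambda_n$. For $n=0$ this follows from the choice of $\Gamma$. If it holds for $n$, then $|\Theta'(x_n(t))|\le e^{-3/y_n}$. On $(1,2]$ we therefore have

$$J'(u_n)(t)=\beta_1(t)\int_t^2g_x=\beta_1(t)e^{-2/y_n}\big[\sin\lambda_n(2-t)+R_n(t)\big],\qquad|R_n|\le3e^{-1/y_n}.$$

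For small $\delta$ it follows that

$$w_n(t)=-\operatorname{sign}\sin\lambda_n(2-t)\tag{13}$$

on $(1,2]$ outside a set of measure at most $1/\lambda_n$. By the second mean value theorem,

$$\Big|\int_0^t\beta_1w_n\Big|\le\frac{\pi+2}{\lambda_n}\le\frac{\Gamma}{2\lambda_n}.$$

Thus $X_{n+1}\le(1-\gamma_n/2)\Gamma/\lambda_n\le\Gamma/\lambda_{n+1}$, which completes the induction.

Since $\sum\gamma_n=\infty$, we have $y_n\to0$ and $X_n\to0$. Hence $J(u_n)\to0$, and $u_n\to u^*$ weakly.

Given a large $m$, let $n$ be the first index with $\lambda_n>\lambda_m+1/2$. Then $u_n=\theta u_m+(1-\theta)\bar w$, where $\theta=y_n/y_m<e^{-1/2}$ and $\bar w$ is a convex combination of $w_m,\dots,w_{n-1}$. For $m\le i<n$, formula (13) and $|\lambda_i-\lambda_m|\le1/2$ give

$$-\int_1^2w_i(t)\sin\lambda_m(2-t)\,dt\ge\int_0^1|\sin\lambda_is|\,ds-\frac2{\lambda_i}-\frac14.$$

The right side tends to $2/\pi-1/4>1/3$. So for large $m$ the norm of $\bar w$ in $L_2[1,2]$ exceeds $1/3$. As $u^*=0$ on $(1,2]$, we conclude that

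$$\|u_n-u^*\|+\|u_m-u^*\|\ge\frac{1-e^{-1/2}}3>\frac18 .\qquad∎$$
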